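# The penalized Fischer–Burmeister Newton method at degenerate solutions of second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the nonsmooth Newton method for the penalized Fischer–Burmeister (FB) reformulation of the second-order cone complementarity problem, assuming neither nondegeneracy nor strict complementarity. Under a blockwise second-order condition at a solution, the B-subdifferential is nonsingular for every parameter $\rho\in(\rho^*,1)$, where $\rho^*<1$. The method then converges locally superlinearly, and quadratically if the data have locally Lipschitz derivatives. We have $\rho^*=0$ unless a block of dimension at least three pairs a nonzero boundary vector with zero. For such blocks a restriction on $\rho$ is unavoidable: for every $\rho$, a strongly convex quadratic program contradicts the nonsingularity and convergence theorems of Pan, Chen, Kum and Lim as stated. For problems in standard form with a symmetric positive definite Jacobian of given condition number, we determine the exact worst-case threshold. Finally, we construct another extension of the scalar penalized FB function, for which the second-order condition suffices for all $\rho\in(0,1)$. Its merit function is continuously differentiable and globalizes the Newton method for strictly feasible monotone problems in standard form.

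**Keywords** Second-order cone complementarity problem · Penalized Fischer–Burmeister function · Degenerate solution · B-subdifferential · Nonsmooth Newton method

## 1 Introduction

Given continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, and $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$ is the second-order cone (SOC). We denote the corresponding blocks of $F$ and $G$ by $F_i$ and $G_i$.

Two instances will recur. The first is the standard form
$$F(\zeta)\in\mathcal K,\qquad \zeta\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0, \tag{2}$$
which contains the nonlinear complementarity problem (NCP). The second is the KKT system of the second-order cone program (SOCP) $\min\{f_0(x): Ax=Ax^0,\ x\in\mathcal K\}$, where $f_0$ is twice continuously differentiable and $A$ has full row rank. By [6], this system is (1) with
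$$F(\zeta)=x^0+(I-\Pi)\zeta,\qquad G(\zeta)=\nabla f_0(F(\zeta))-\Pi\zeta,\qquad \Pi=A^T(AA^T)^{-1}A. \tag{3}$$

Chen, Chen and Kanzow [4] introduced the penalized FB function for NCPs. Pan, Chen, Kum and Lim [17] (see also [14]) studied its SOC version
$$\phi_\rho(x,y)=\rho\,\phi_{\rm FB}(x,y)+(1-\rho)\,(x)_+\circ(y)_+,\qquad \phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}, \tag{4}$$
where $\rho\in(0,1)$, $\circ$ is the Jordan product and $(\cdot)_+$ is the projection onto the cone. The solutions of (1) are the zeros of $\Phi_\rho(\zeta)=(\phi_\rho(F_i(\zeta),G_i(\zeta)))_{i=1}^r$, which suggests the iteration
$$\zeta^{j+1}=\zeta^j-W_j^{-1}\Phi_\rho(\zeta^j),\qquad W_j\in\partial_B\Phi_\rho(\zeta^j). \tag{5}$$

The main results of [17], Theorems 4.1–4.3, assert that $\partial_B\Phi_\rho(\zeta^*)$ is nonsingular and that (5) converges quadratically under definiteness and rank conditions. They essentially require the solution to be *nondegenerate*, meaning that $(F_i(\zeta^*),G_i(\zeta^*))\ne(0,0)$ for all $i$. At a degenerate solution they exclude one of eighteen classes of matrices, and so cover only part of the B-subdifferential. Globalization is left open there, because the merit function $\Psi_\rho=\frac12\|\Phi_\rho\|^2$ is not differentiable.

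More is known without the penalty term. Kanzow, Ferenczi and Fukushima [13] treated the natural residual for SOCPs without strict complementarity. Pan, Bi and Chen [15] characterized nonsingularity of the Clarke Jacobian of the FB system at local minimizers of nonlinear SOCPs, by the strong second-order sufficient condition and constraint nondegeneracy of [3]; the semidefinite analogue is in [2]. For semidefinite programs, weaker assumptions suffice if correction steps or a stratification are added to the method [1, 9]. None of these results applies to (5).

This paper removes the nondegeneracy assumption and identifies the range of $\rho$ in which the theorem of [17] is valid. We use one second-order hypothesis, Condition 4.1, and obtain three results.

1. Under Condition 4.1, $\partial_B\Phi_\rho(\zeta^*)$ is nonsingular for $\rho\in(\rho^*,1)$, at degenerate and nondegenerate solutions alike (Theorem 4.1). Degenerate blocks impose no restriction on $\rho$. A restriction can come only from blocks with $n_i\ge3$ in which one vector is zero and the other is a nonzero boundary point.
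2. That restriction cannot be removed. Example 4.1 shows that Theorems 4.1–4.3 of [17] are false as stated, for every $\rho$. Theorem 4.2 gives the exact worst-case threshold for (2) when $F'(\zeta^*)$ is symmetric positive definite with prescribed condition number.
3. There is another SOC extension of the function of [4] for which Condition 4.1 gives nonsingularity for all $\rho\in(0,1)$ (Theorem 5.1). Its merit function is continuously differentiable, and it globalizes the Newton method under monotonicity and growth assumptions (Theorem 5.2).

Smooth merit functions with bounded level sets are already available for monotone SOCCPs [6], and Pan and Chen [16] obtained one from an overdetermined system. The system in Section 5 is square and reduces to that of [4] for NCPs.

Throughout, $\alpha=(1-\rho)/\rho$ and $\psi_\rho=\frac12\|\phi_\rho\|^2$. We write $(x)_-=x-(x)_+$, and $\mathrm{bd}^+\mathcal K^l$ is the boundary of $\mathcal K^l$ without the origin. The Jacobian of $F$ is $F'$, and its transpose is $\nabla F$. The symbol $\succeq$ denotes the semidefinite order on symmetric matrices. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K^l$ and $\langle x,y\rangle=0$.

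## 2 Preliminaries

We work in one cone $\mathcal K^l$ with $l\ge2$. The case $l=1$ is covered by identifying $x\in\mathbb R$ with $(x,0)$.

The Jordan product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. Its identity is $e=(1,0)$, and $L_x$ is the symmetric matrix of $y\mapsto x\circ y$. Every $x$ can be written as $\lambda_1(x)c_1+\lambda_2(x)c_2$, where $\lambda_{1,2}(x)=x_1\mp\|x_2\|$ and $c_{1,2}=\frac12(1,\mp\bar v)$ for a unit vector $\bar v$. We call the orthonormal pair $(q,q')=(\sqrt2c_2,\sqrt2c_1)$ a *frame* of $x$. Relative to a frame we write
$$z=z^\sharp q+\hat z+z^\flat q',\qquad \hat z\perp q,q',\qquad z^\perp=z-z^\flat q'.$$
Products are computed from the rules
$$c_j^2=c_j,\qquad c_1\circ c_2=0,\qquad c_j\circ\hat z=\tfrac12\hat z,\qquad \hat y\circ\hat z=\langle\hat y,\hat z\rangle e. \tag{6}$$
In particular, $L_x=\mathrm{diag}(\lambda_2(x),x_1I,\lambda_1(x))$ in a frame of $x$.

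If a scalar function $\chi$ is continuously differentiable near $\lambda_1(x)$ and $\lambda_2(x)$, then so is the map $x\mapsto\chi(\lambda_1)c_1+\chi(\lambda_2)c_2$ near $x$. In a frame of $x$ its Jacobian is $\mathrm{diag}(\chi'(\lambda_2),\vartheta I,\chi'(\lambda_1))$, where $\vartheta$ is the divided difference of $\chi$ at $\lambda_1,\lambda_2$ [5, 11]. Thus, if $y$ has no zero spectral value, the Jacobian of $(\cdot)_+$ at $y$ is $0$, $I$, or
$$Y=pp^T+t\,(I-pp^T-p'p'^T). \tag{7}$$
The last case occurs when $\lambda_1(y)<0<\lambda_2(y)$. Then $(p,p')$ is the frame of $y$ and $t=\lambda_2/(\lambda_2-\lambda_1)$. We also use that $I+PY$ has positive eigenvalues whenever $P,Y\succeq0$.

For a locally Lipschitz map $H$, the B-subdifferential $\partial_BH(z)$ consists of the limits of $H'(z^j)$ along points of differentiability $z^j\to z$. Its convex hull is $\partial H(z)$. The map is *semismooth* at $z$ if it is directionally differentiable there and $H(z+v)-H(z)-Vv=o(\|v\|)$ uniformly in $V\in\partial H(z+v)$. It is *strongly semismooth* if the remainder is $O(\|v\|^2)$. We use three known facts.

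- The maps $\phi_{\rm FB}$ and $(\cdot)_+$ are Lipschitz and strongly semismooth [12, 19]. The zeros of $\phi_{\rm FB}$ and of $\phi_\rho$ are the complementary pairs [11, 17].
- Composition preserves semismoothness and strong semismoothness [10].
- Suppose $H:\mathbb R^n\to\mathbb R^n$ is semismooth at a zero $z^*$ and all elements of $\partial_BH(z^*)$ are nonsingular. Then the Newton iteration based on $\partial_BH$ is well defined near $z^*$ and converges Q-superlinearly. The rate is Q-quadratic if $H$ is strongly semismooth at $z^*$ [18].

Let $\Omega$ be the set of pairs $(x,y)$ in which neither vector has a zero spectral value. It is open and of full measure, it contains no complementary pair, and $\phi_{\rm FB}$ and $\phi_\rho$ are smooth on it. A *limit Jacobian* at $(x,y)$ means a limit of Jacobians along a sequence in $\Omega$ converging to $(x,y)$.

We shall study kernels of Jacobians instead of classifying the matrices, as is done for the FB function in [2, 15]. The next lemma is essentially known [11, 15]; we include a short proof.

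**Lemma 2.1** *Let $w=(x^2+y^2)^{1/2}$, and let $[U\ V]$ be a limit Jacobian of $\phi_{\rm FB}$ at $(x,y)$.*

(a) *$L_w^2\succeq L_x^2+L_y^2$, and $w-x,\ w-y\in\mathcal K^l$.*

(b) *$L_wU=L_{w-x}$ and $L_wV=L_{w-y}$.*

(c) *If $(x,y)$ is complementary and $Uh+Vk=0$, then*
$$x\circ k+y\circ h=0,\qquad \langle h,k\rangle\le0. \tag{8}$$

*Proof* (a) We may assume $w\ne0$. Put $\sigma=x_1^2+y_1^2$ and $\sigma'=\|x_2\|^2+\|y_2\|^2$. The equation $w^2=x^2+y^2$ reads
$$w_1^2+\|w_2\|^2=\sigma+\sigma',\qquad w_1w_2=x_1x_2+y_1y_2.$$
Hence $w_1^2\|w_2\|^2\le\sigma\sigma'$, that is, $(w_1^2-\sigma)(w_1^2-\sigma')\ge0$. Since $2w_1^2\ge\sigma+\sigma'$, we get $w_1^2\ge\sigma$.

Write $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. The formula for $w_2$ and the Cauchy–Schwarz inequality give
$$\|w_2\wedge z_2\|^2\le\|x_2\wedge z_2\|^2+\|y_2\wedge z_2\|^2\quad\text{for all }z.$$
The first claim now follows from the identity $\|x\circ z\|^2=\langle x^2,z^2\rangle-\|x_2\wedge z_2\|^2$. Monotonicity of the matrix square root gives $L_w\succeq L_x$ and $L_w\succeq L_y$, which is the second claim.

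(b) On $\Omega$ we have $[I-U\ \ I-V]=L_w^{-1}[L_x\ \ L_y]$. Multiply by $L_w$ and pass to the limit.

(c) Here $w=x+y$, so (b) gives the equation in (8). By (a), the matrix $[I-U\ \ I-V]$ has norm at most one on $\Omega$, and hence also in the limit. It maps $(h,k)$ to $h+k$, so $\|h+k\|^2\le\|h\|^2+\|k\|^2$. □

The Jacobian of $(F,G)$ is not surjective, so the chain rule for B-subdifferentials needs some care. The following version is enough for our purposes.

**Lemma 2.2** *For each block, let $\phi$ be semismooth everywhere and differentiable on $\Omega$, and put $\Phi=(\phi(F_i,G_i))_{i=1}^r$. Given $W\in\partial_B\Phi(\zeta)$, $d\in\mathbb R^n$ and $i$, there is a limit Jacobian $[S\ T]$ of $\phi$ at $(F_i(\zeta),G_i(\zeta))$ such that*
$$(Wd)_i=SF_i'(\zeta)d+TG_i'(\zeta)d.$$

*Proof* Given a point $z$ and a direction $v$, choose $s_j\downarrow0$ and $v^j\to v$ with $z+s_jv^j\in\Omega$. Semismoothness gives $\phi'(z+s_jv^j)v^j\to\phi'(z;v)$. Hence $\phi'(z;v)=Jv$ for some limit Jacobian $J$ at $z$.

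By the chain rule for directional derivatives, the assertion holds when $\Phi$ is differentiable at $\zeta$ and $W=\Phi'(\zeta)$. The general case follows by taking limits, since the limit Jacobians form a locally bounded map with closed graph. □

## 3 B-subdifferential

In this section we estimate the kernels of the limit Jacobians of $\phi_\rho$ at complementary pairs. The only delicate case is $x^*\in\mathrm{bd}^+\mathcal K^l$, $y^*=0$, together with its mirror image. We begin with the linear system that governs it.

Fix a frame $(q,q')$ and put $P=\mathrm{diag}(1,\frac12I,0)$ in this frame. Any other frame $(p,p')$ has the form
$$p=\theta q+\beta\hat q+(1-\theta)q',\qquad p'=q+q'-p,\qquad \beta=\sqrt{2\theta(1-\theta)}, \tag{9}$$
where $\theta\in[0,1]$ and $\hat q\perp q,q'$ is a unit vector. If $l=2$, then $\theta\in\{0,1\}$ and all terms containing $\hat q$ are absent.

For $\mu\ge0$ and $\theta,t\in[0,1]$, define
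$$\begin{aligned}
\Delta&=1+\mu\theta+\tfrac12t\mu(1+\mu\theta^2),\\
\xi_a&=\frac{\mu\theta(1-\theta)\,[\,t(2+\mu/2)-1\,]}{\Delta},\qquad
\xi_b=\frac{\mu\beta\,[(1-t)(1-\theta)+t(1+\mu)\theta]}{2\Delta},
\end{aligned} \tag{10}$$
and set
$$\omega(\mu)=\max_{\theta,t\in[0,1]}\sqrt{\xi_a^2+\xi_b^2}. \tag{11}$$

**Lemma 3.1** (a) *If $Y$ is given by (7) and (9) with $t\in[0,1]$, then*
$$\xi:=(I+\mu PY)^{-1}q'=q'+\xi_aq-\xi_b\hat q.$$

(b) *The function $\omega$ is continuous and strictly increasing, and*
$$\frac{3}{10}\,\frac{\mu}{\sqrt{1+\mu}}\le\omega(\mu)\le\frac12\,\frac{\mu}{\sqrt{1+\mu}}.$$

*Proof* (a) If $\beta=0$, then $Y$ is diagonal and $\xi=q'$. Otherwise put $p''=-\beta q+(2\theta-1)\hat q+\beta q'$. The span of $q,\hat q,q'$ is invariant under $P$ and $Y$, and on it $Y=pp^T+tp''p''^T$. Moreover,
$$\langle p,Pp\rangle=\theta,\qquad \langle p,Pp''\rangle=-\beta/2,\qquad \langle p'',Pp''\rangle=1/2.$$
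Write $Y\xi=\sigma p+\sigma'p''$. Since $\xi=q'-\mu PY\xi$, we obtain
$$(1+\mu\theta)\sigma-\tfrac12\mu\beta\sigma'=1-\theta,\qquad -\tfrac12t\mu\beta\sigma+(1+\tfrac12t\mu)\sigma'=t\beta.$$
This system has determinant $\Delta$, and its solution is
$$\sigma=\frac{(1-\theta)[1+t\mu(\frac12+\theta)]}{\Delta},\qquad \sigma'=\frac{t\beta[1+\frac12\mu(1+\theta)]}{\Delta}.$$
Substitution in $\xi=q'-\mu P(\sigma p+\sigma'p'')$ gives (10).

(b) Continuity is clear. For fixed $\theta$, the point $(\xi_a,\xi_b)$ is fractional-linear in $t$ and so moves along a segment. It therefore suffices to take $t\in\{0,1\}$ in (11).

For $t=0$, both coordinates are constant multiples of $\mu/(1+\mu\theta)$. For $t=1$, they are constant multiples of the reciprocals of
$$\frac{2+\mu}{\mu(j+\mu)}+\frac{2\theta+\mu\theta^2}{j+\mu},\qquad j=2,1,$$
and these expressions decrease strictly in $\mu$. Hence $\omega$ is strictly increasing.

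The choice $t=0$, $\theta=1/(2+\mu)$ gives the lower bound:
$$\omega(\mu)^2\ge\frac{\mu^2(3+\mu)}{8(2+\mu)^2}\ge\frac{3\mu^2}{32(1+\mu)}.$$
For the upper bound, put $z=Y\xi$. Since $0\preceq Y\preceq I$, we have $\langle z,\xi-z\rangle\ge0$. With $\xi=q'-\mu Pz$, this becomes
$$(1+\mu)(z^\sharp)^2+(1+\mu/2)\|\hat z\|^2\le z^\flat(1-z^\flat)\le\tfrac14.$$
Therefore $\|\xi^\perp\|^2=\mu^2[(z^\sharp)^2+\frac14\|\hat z\|^2]\le\mu^2/(4(1+\mu))$. □

**Lemma 3.2** *Let $x^*\in\mathrm{bd}^+\mathcal K^l$ have frame $(q,q')$, and put $\mu=\alpha\lambda_2(x^*)$.*

(a) *Every limit Jacobian of $\phi_\rho/\rho$ at $(x^*,0)$ has the form*
$$(h,k)\mapsto(I+\mu PY)k+\big[(1-a)h^\flat-bk^\flat-\langle g,k\rangle\big]q'. \tag{12}$$
*Here $g\perp q,q'$ and $a^2+b^2+2\|g\|^2=1$, while $Y$ is $0$, $I$, or of the form (7) with $t\in[0,1]$. The vector $\xi=(I+\mu PY)^{-1}q'$ satisfies $\langle g,\xi\rangle\le0$.*

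(b) *Let $\bar x^\flat\ne0$, and let $\bar y=tp-(1-t)p'$ with $0<t<1$ and $p,p'$ as in (9). Then $(x^*+s\bar x,s\bar y)\in\Omega$ for small $s>0$. This holds uniformly when $\bar x$ is bounded and $\bar x^\flat$ is bounded away from zero. As $s\downarrow0$, the Jacobians converge to (12), with $Y$ given by (7) and*
$$(a,b,g)=\frac{(\bar x^\flat,\ t-\theta,\ \tfrac12\beta\hat q)}{\sqrt{(\bar x^\flat)^2+(t-\theta)^2+\theta(1-\theta)}}. \tag{13}$$

*Proof* (a) Let $(x,y)\to(x^*,0)$ in $\Omega$, passing to subsequences where necessary. The derivative of $\alpha(x)_+\circ(y)_+$ tends to $(h,k)\mapsto\mu PYk$, where $Y$ is a limit of Jacobians of the projection at $y$.

For the FB part, Lemma 2.1(b) shows that $U$ and $I-V$ have range in $\ker L_{x^*}=\mathbb Rq'$. To find this remaining row, take coordinates in the frame $(q_w,q_w')$ of $w=(x^2+y^2)^{1/2}$, which converges to $(q,q')$. By (6), the equation $w^2=x^2+y^2$ gives
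$$x_1\hat x+y_1\hat y=0,\qquad \lambda_1(w)=\sqrt2D,\qquad D^2=(x^\flat)^2+(y^\flat)^2+\tfrac12\|\hat x\|^2+\tfrac12\|\hat y\|^2.$$
Again by (6),
$$\big\langle q_w',L_w^{-1}(x\circ h+y\circ k)\big\rangle=\frac{\langle x^\flat q_w'+\frac12\hat x,\,h\rangle+\langle y^\flat q_w'+\frac12\hat y,\,k\rangle}{D}.$$
Since $y_1/x_1\to0$, we have $\hat x/D\to0$. This proves (12) with
$$(a,b,g)=\lim\,(x^\flat,y^\flat,\tfrac12\hat y)/D.$$

If $Y\in\{0,I\}$ or $\beta=0$, then $\xi=q'$ and $\langle g,\xi\rangle=0$. In the remaining case, the spectral values of $y$ have opposite signs and the frames of $y$ converge to $(p,p')$. The vector $\hat y$ is a positive multiple of the middle component of the first frame vector of $y$, and that component tends to $\beta\hat q\ne0$. Thus $g$ is a nonnegative multiple of $\hat q$. Since $\xi_b\ge0$, Lemma 3.1(a) gives $\langle g,\xi\rangle\le0$.

(b) Membership in $\Omega$ follows from $\lambda_1(x^*+s\bar x)=\sqrt2s\bar x^\flat+O(s^2)$. Next, $w=x^*+O(s)$, so $q_w'=q'+O(s)$ and
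$$\langle q,q_w'\rangle=\tfrac12\|q_w'-q'\|^2=O(s^2).$$
Hence, in the frame of $w$, we have $(x^\flat,y^\flat,\hat y)/s\to(\bar x^\flat,t-\theta,\beta\hat q)$. This yields (13). □

**Proposition 3.1** *Let $[S\ T]$ be a limit Jacobian of $\phi_\rho$ at a complementary pair $(x^*,y^*)$, and suppose $Sh+Tk=0$.*

(a) *If $l\ge3$, $x^*\in\mathrm{bd}^+\mathcal K^l$ and $y^*=0$, then, in the frame of $x^*$,*
$$\|k^\perp\|\le\tau|k^\flat|,\qquad h^\flat k^\flat\le0 \tag{14}$$
*with $\tau=\omega(\alpha\lambda_2(x^*))$. The same holds with $(x^*,h)$ and $(y^*,k)$ interchanged.*

(b) *In all other cases, including $x^*=y^*=0$, relation (8) holds at $(x^*,y^*)$.*

*Proof* (a) We use (12). Since $Pq'=0$, the components orthogonal to $q'$ give $(I+\mu PY)k=k^\flat q'$. Hence $k=k^\flat\xi$, and the first inequality follows from Lemma 3.1(a) and (11). The component along $q'$ gives
$$(1-a)h^\flat+(1-b-\langle g,\xi\rangle)k^\flat=0.$$
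Both coefficients are nonnegative. They do not vanish together, because $a=1$ forces $b=0$ and $g=0$. Thus $h^\flat k^\flat\le0$.

(b) Suppose first that $l=2$, one vector is zero and the other lies in $\mathrm{bd}^+\mathcal K^2$. The argument above applies with $\xi=q'$. It gives (14) with $\tau=0$, which is (8).

In the other cases write
$$\rho^{-1}[S\ \ T]=[\,U+\alpha L_{y^*}X\ \ \ V+\alpha L_{x^*}Y\,],$$
where $X,Y\succeq0$ are limits of Jacobians of the projection. By Lemma 2.1(c), it suffices to show that $Uh+Vk=0$.

*Case 1:* $x^*=y^*=0$. The penalty terms vanish.

*Case 2:* $x^*\in\operatorname{int}\mathcal K^l$ and $y^*=0$. Here $U=0$ and $V=I$, so $(I+\alpha L_{x^*}Y)k=0$ and $k=0$. The mirror case is identical.

*Case 3:* $x^*,y^*\in\mathrm{bd}^+\mathcal K^l$. In the frame of $x^*$, formula (7) gives $X=\mathrm{diag}(1,I,\varepsilon)$ and $Y=\mathrm{diag}(\varepsilon',I,1)$ with $\varepsilon,\varepsilon'\in\{0,1\}$. Also $[U\ V]=L_{x^*+y^*}^{-1}[L_{y^*}\ L_{x^*}]$. Therefore
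$$\rho^{-1}[S\ \ T]=\big(L_{x^*+y^*}^{-1}+\alpha\,\mathrm{diag}(\varepsilon',I,\varepsilon)\big)\,[L_{y^*}\ \ L_{x^*}].$$
The first factor is positive definite, so $[S\ T]$ and $[U\ V]$ have the same kernel. □

## 4 Nonsingularity conditions

Let $\zeta^*$ be any solution of (1), and put $x_i^*=F_i(\zeta^*)$ and $y_i^*=G_i(\zeta^*)$. For $d\in\mathbb R^n$, write $h=F'(\zeta^*)d$ and $k=G'(\zeta^*)d$.

**Condition 4.1** *If $d\ne0$ and $x_i^*\circ k_i+y_i^*\circ h_i=0$ for all $i$, then $\langle h_i,k_i\rangle>0$ for some $i$.*

This clearly holds if $\nabla F(\zeta^*)G'(\zeta^*)$ is positive definite. To compare it with other hypotheses, let $J_B$ be the set of blocks with $x_i^*,y_i^*\in\mathrm{bd}^+\mathcal K^{n_i}$. For $i\in J_B$, the equation in Condition 4.1 gives
$$\langle h_i,k_i\rangle=-\frac{y_{i1}^*}{x_{i1}^*}\|\hat h_i\|^2=-\frac{x_{i1}^*}{y_{i1}^*}\|\hat k_i\|^2.$$

*Remark 4.1* In the notation of [17, Theorem 4.2], either set of hypotheses there implies Condition 4.1 when imposed for the partition $J_{B0}=J_{B0}^3$, $J_{0B}=J_{0B}^1$, $J_{00}=J_{00}^2$. Hypothesis (b) then forces all $x_i^*$ to be interior and $G'(\zeta^*)$ to be invertible, so the condition is vacuous. Under (a1) and (b1), a violating $d$ would have $k$ in the range of $[Q_\beta\ Q_\gamma]$. By (a1) all $\langle h_i,k_i\rangle$ vanish, so the last display puts $k$ in the range of $Q_\gamma$. Then (b1) gives $k=0$, and hence $d=0$.

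*Remark 4.2* For (3), Condition 4.1 follows from the strong second-order sufficient condition and constraint nondegeneracy of [3]. Indeed, for a violating $d$, the vector $h$ lies in the affine hull of the critical cone and satisfies
$$\langle h,\nabla^2f_0(x^*)h\rangle+\sum_{i\in J_B}\frac{y_{i1}^*}{x_{i1}^*}\|\hat h_i\|^2=\sum_{i\notin J_B}\langle h_i,k_i\rangle\le0.$$
Thus $h=0$. Then $k$ lies in the range of $A^T$ and $x_i^*\circ k_i=0$ for all $i$. Constraint nondegeneracy gives $k=0$, and so $d=0$. This covers linear SOCPs, for which $G'$ is singular.

Let $J_H$ be the set of blocks with $n_i\ge3$ in which one of $x_i^*,y_i^*$ is zero and the other lies in $\mathrm{bd}^+\mathcal K^{n_i}$. Put
$$\Lambda^*=\max_{i\in J_H}\lambda_2(x_i^*+y_i^*),$$
with $\Lambda^*=0$ if $J_H=\emptyset$. For $\tau\ge0$, let $\mathcal C(\tau)$ be the cone of all $d$ such that $(h_i,k_i)$ satisfies (8) for $i\notin J_H$, and satisfies (14) for $i\in J_H$, with $h_i$ and $k_i$ interchanged if $x_i^*=0$. These cones are closed, increase with $\tau$, and do not depend on $\rho$. Condition 4.1 says exactly that $\mathcal C(0)=\{0\}$. When it holds, define
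$$\tau^*=\sup\{\tau:\mathcal C(\tau)=\{0\}\},\qquad \rho^*=\frac{\Lambda^*}{\Lambda^*+\omega^{-1}(\tau^*)},$$
where $\rho^*=0$ if $\tau^*=\infty$.

**Theorem 4.1** *Let $\zeta^*$ be a solution of (1), possibly degenerate, that satisfies Condition 4.1. Then $\rho^*<1$, and $\rho^*=0$ if $J_H=\emptyset$. For every $\rho\in(\rho^*,1)$, all elements of $\partial_B\Phi_\rho(\zeta^*)$ are nonsingular, and (5) converges Q-superlinearly to $\zeta^*$ from all sufficiently close starting points. The rate is Q-quadratic if $F'$ and $G'$ are locally Lipschitz.*

*Proof* If $\tau^*=0$, there are unit vectors $d^j\in\mathcal C(1/j)$. Any accumulation point lies in $\mathcal C(0)$, contrary to Condition 4.1. Hence $\tau^*>0$ and $\rho^*<1$. If $J_H=\emptyset$, then $\mathcal C(\tau)=\mathcal C(0)$ for all $\tau$, so $\rho^*=0$.

The inequality $\rho>\rho^*$ is equivalent to $\omega(\alpha\Lambda^*)<\tau^*$. Let $Wd=0$ with $W\in\partial_B\Phi_\rho(\zeta^*)$. By Lemma 2.2, each $(h_i,k_i)$ lies in the kernel of a limit Jacobian of $\phi_\rho$ at $(x_i^*,y_i^*)$. Proposition 3.1 and the monotonicity of $\omega$ give
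$$d\in\mathcal C(\omega(\alpha\Lambda^*))=\{0\}.$$
The convergence statements follow from the facts recalled in Section 2. □

We now show that the restriction on $\rho$ is needed. Consider (2) on $\mathcal K^3$ with $F(\zeta)=N^{-1}(\zeta-\zeta^*)$, where $N$ is symmetric positive definite and $\zeta^*\in\mathrm{bd}^+\mathcal K^3$ has frame $(q,q')$. This is the optimality system of a strongly convex quadratic program whose unique solution is $\zeta^*$. By symmetry, $\Phi_\rho(\zeta)=\phi_\rho(\zeta,F(\zeta))$.

Take $\zeta=\zeta^*+sN\bar y$ with $\bar y$ as in Lemma 3.2(b), and suppose that $\bar x^\flat=\langle Nq',\bar y\rangle\ne0$. As $s\downarrow0$, the matrix $\rho^{-1}\Phi_\rho'(\zeta)N$ tends to
$$I+\mu PY+q'\big[(1-a)Nq'-bq'-g\big]^T.$$
Its determinant is $\det(I+\mu PY)\,\Gamma$, where the first factor is positive and
$$\Gamma=(1-a)\langle Nq',\xi\rangle+1-b-\langle g,\xi\rangle. \tag{15}$$

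*Example 4.1* Let $\rho\in(0,1)$ be arbitrary, and take
$$\zeta^*=\frac1\alpha\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad N^{-1}=\begin{pmatrix}25&-32&0\\-32&41&0\\0&0&1\end{pmatrix}.$$
Then $\mu=2$, $q=(1,1,0)/\sqrt2$, $q'=(1,-1,0)/\sqrt2$ and $Nq'=8q+q'$. Let $\hat q=(0,0,1)$.

We first evaluate (10), (13) and (15) at $t=0$. There $\bar x^\flat=7\theta-8\le-1$ for all $\theta\in[0,1]$. For $\theta=0$ we have $\xi=q'$ and $\Gamma=2-a-b>0$. For $\theta=\frac12$,
$$\xi=q'-\frac q4-\frac{\hat q}{4\sqrt2},\qquad (a,b,g)=\frac{(-9,\,-1,\,\hat q/\sqrt2)}{\sqrt{83}},\qquad \Gamma=-\frac{63}{8\sqrt{83}}<0.$$

Fix $t>0$ so small that these signs persist. For every small $s>0$, the map $\Phi_\rho$ is smooth near the curve $\theta\mapsto\zeta^*+sN\bar y$, $0\le\theta\le\frac12$, and $\det\Phi_\rho'$ has opposite signs at the endpoints. Hence $\Phi_\rho'$ is singular at nonsolutions arbitrarily close to $\zeta^*$. Iteration (5) is undefined at these points, and $\partial_B\Phi_\rho(\zeta^*)$ contains a singular matrix.

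In this example the solution is nondegenerate, $F'$ is positive definite and $G'=I$. Hypotheses (a1) and (b1) of [17] therefore hold, and Theorems 4.1–4.3 there fail. The gap is in the use of [17, Lemma 4.1], which requires the last coordinate to split off as a separate diagonal block. The matrices (31)–(33) and (38)–(40) of that paper are not block diagonal, because their columns $\hat z_i$ and $\bar z_i$ need not vanish. The function $\omega$ measures the effect of these columns, and the next theorem shows that it does so exactly.

**Theorem 4.2** *Fix $\rho\in(0,1)$, $\Lambda>0$ and $\kappa>1$. Consider the solutions $\zeta^*$ of problems (2) for which $\Lambda^*\le\Lambda$ and $F'(\zeta^*)$ is symmetric positive definite with condition number at most $\kappa$.*

(a) *If $\omega(\alpha\Lambda)<2\sqrt\kappa/(\kappa-1)$, the nonsingularity and convergence conclusions of Theorem 4.1 hold at every such solution.*

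(b) *If $\omega(\alpha\Lambda)>2\sqrt\kappa/(\kappa-1)$, there is such a solution, with $F$ affine and $\mathcal K=\mathcal K^3\times\mathcal K^1$, at which $\partial_B\Phi_\rho(\zeta^*)$ contains a singular matrix. Moreover, (5) is undefined at nonsolutions arbitrarily close to $\zeta^*$.*

*Proof* (a) Condition 4.1 holds by positive definiteness. Let $0\ne d\in\mathcal C(\tau)$. For $i\in J_H$, (14) gives
$$\langle h_i,k_i\rangle\le\|h_i^\perp\|\,\|k_i^\perp\|\le\frac{\tau}{\sqrt{1+\tau^2}}\|h_i\|\,\|k_i\|,$$
while $\langle h_i,k_i\rangle\le0$ for the other blocks. Summing and using the Kantorovich inequality, we obtain
$$\frac{2\sqrt\kappa}{\kappa+1}\|h\|\,\|k\|\le\langle h,k\rangle\le\frac{\tau}{\sqrt{1+\tau^2}}\|h\|\,\|k\|.$$
Since $h,k\ne0$, this forces $\tau\ge2\sqrt\kappa/(\kappa-1)$. Thus $\tau^*\ge2\sqrt\kappa/(\kappa-1)$, and Theorem 4.1 applies.

(b) Put $\mu=\alpha\Lambda$ and $\delta=(\kappa-1)/(2\sqrt\kappa)$, so that $\delta\,\omega(\mu)>1$. Fix a frame $(q,q')$ and a unit vector $\hat q\perp q,q'$ in $\mathbb R^3\subset\mathbb R^4$. Choose $\theta_0,t\in(0,1)$ such that the corresponding vector $\xi_0$ of Lemma 3.1 satisfies $\delta\|\xi_0^\perp\|>1$. A small perturbation of $-\xi_0^\perp/\|\xi_0^\perp\|$ gives a unit vector $z\in\mathbb R^4$ with
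$$z\perp q',\qquad \langle z,e_4\rangle>0,\qquad 1+\delta\langle z,\xi_0\rangle<0,$$
where $e_4$ is the fourth coordinate vector. Define
$$N=c\,\big[I+\delta(q'z^T+zq'^T)+2\delta^2zz^T\big],$$
with $c>0$ chosen so that $\langle Nq',\xi_0\rangle=-1$. The eigenvalues of $N/c$ are $(\kappa+1)/(2\kappa)$, $1$, $1$ and $(\kappa+1)/2$. Thus $N$ is positive definite with condition number $\kappa$.

Let $\zeta^*=\Lambda q/\sqrt2+e_4$ and $F(\zeta)=N^{-1}(\zeta-\zeta^*)$. Consider the points $\zeta^*+sN\bar y$ with
$$\bar y=tp-(1-t)p'-Re_4,\qquad 0\le\theta\le\theta_0,\quad R>0.$$
As $R\to\infty$, we have $\bar x^\flat=\langle Nq',\bar y\rangle\to-\infty$ uniformly in $\theta$, and hence $(a,b,g)\to(-1,0,0)$ by (13).

For fixed large $R$, the last row of $\rho^{-1}\Phi_\rho'N$ tends to $e_4^T$ as $s\downarrow0$. The limiting determinant therefore again has the sign of (15). As $R\to\infty$, $\Gamma$ tends to $2c+1$ at $\theta=0$ and to $-1$ at $\theta=\theta_0$. Fixing $R$ large, we conclude as in Example 4.1. □

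By Lemma 3.1(b), part (a) applies whenever
$$\frac{1-\rho}{\rho}\,\Lambda<\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}.$$
The two bounds on $\omega$ also show that the critical value of $\alpha\Lambda$ is of order $\kappa^{-1/2}$ as $\kappa\to\infty$.

## 5 A modified penalized FB function and its merit function

The term $(x)_+\circ(y)_+$ also obstructs globalization, even where $\Psi_\rho$ is smooth.

*Example 5.1* In Lemma 3.2(b), take $l=3$, $\theta=\frac12$, $t=\frac34$ and $\bar x=\sigma q'$ with $\sigma>0$. By semismoothness, $\phi_\rho(x^*+s\bar x,s\bar y)/(\rho s)$ tends to the image $v$ of $(\bar x,\bar y)$ under (12). We find
$$v^\sharp=\tfrac14+\tfrac38\mu,\qquad \hat v=\tfrac1{\sqrt2}\big(1+\tfrac38\mu\big)\hat q,\qquad v^\flat=\sigma+\tfrac14-\sqrt{\sigma^2+\tfrac5{16}}.$$
Since $Yq'=-\frac18q+\frac1{2\sqrt2}\hat q+\frac58q'$, we have $\langle Yq',Pv\rangle=\frac3{32}$. Transposing (12) gives
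$$\frac{\langle\nabla_x\psi_\rho,\nabla_y\psi_\rho\rangle}{\rho^4s^2}\to(1-a)\,v^\flat\Big[(1-b)v^\flat+\frac{3\mu}{32}\Big].$$
This limit is negative when $\sigma$ is slightly less than $\frac12$.

Thus $\langle\nabla_x\psi_\rho,\nabla_y\psi_\rho\rangle<0$ at some $(x,y)\in\Omega$, and there is a symmetric positive definite $M$ with $M\nabla_y\psi_\rho=-\nabla_x\psi_\rho$. For the strongly monotone problem (2) with $F(\zeta)=y+M(\zeta-x)$, the point $\zeta=x$ is stationary for $\Psi_\rho$ but is not a solution.

Both defects disappear if the scalar function of [4] is extended differently. Put
$$w=(x^2+y^2)^{1/2},\qquad f=\phi_{\rm FB}(x,y),\qquad m=\tfrac12(x+y+w)=w+\tfrac12f.$$
Then $m\circ f=x\circ y$. For scalars, $f>0$ exactly when $x,y>0$, and therefore
$$\phi_\rho(x,y)=\rho\big[(f)_-+(1+\alpha m)(f)_+\big]\qquad(l=1). \tag{16}$$
We extend the square of this expression by setting
$$\Theta(f,m)=\tfrac12\|(f)_-\|^2+\tfrac12\big\langle(e+\alpha m)^2,(f)_+^2\big\rangle,$$
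and define
$$\tilde\psi_\rho(x,y)=\rho^2\,\Theta(f,m),\qquad \tilde\phi_\rho(x,y)=\rho\sqrt{2\Theta(f,m)}\,\frac{f}{\|f\|}, \tag{17}$$
with $\tilde\phi_\rho(x,y)=0$ if $f=0$. Let $\tilde\Phi_\rho=(\tilde\phi_\rho(F_i,G_i))_{i=1}^r$ and $\tilde\Psi_\rho=\frac12\|\tilde\Phi_\rho\|^2=\sum_i\tilde\psi_\rho(F_i,G_i)$.

In the next two proofs we write
$$f=\lambda_1c_1+\lambda_2c_2,\qquad \ell_j=\max\{\lambda_j,0\},\qquad z=e+\alpha m=\eta_1c_1+\eta_2c_2+\hat z.$$
From $w\in\mathcal K^l$ and (6),
$$\eta_j\ge1+\tfrac12\alpha\lambda_j,\qquad 2\Theta=\|(f)_-\|^2+\tfrac12\sum_{j=1}^2\ell_j^2\big(\eta_j^2+\|\hat z\|^2\big). \tag{18}$$

**Proposition 5.1** (a) *If $l=1$, then $\tilde\phi_\rho=\phi_\rho$. For any $l$, $\tilde\psi_\rho(x,y)=\psi_\rho(x,y)$ whenever $x$ and $y$ have common spectral vectors.*

(b) *For all $x,y$,*
$$\max\{\|(x)_-\|,\|(y)_-\|\}\le\|f\|\le\sqrt{2\Theta},\qquad \langle x,y\rangle\le\Theta+\alpha^{-1}\sqrt{2\Theta}.$$
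*In particular, the zeros of $\tilde\phi_\rho$ are the complementary pairs.*

*Proof* (a) Apply (16) to the coefficient of each spectral vector.

(b) By Lemma 2.1(a), $x-f=w-y$ and $y-f=w-x$ lie in $\mathcal K^l$. This gives the first inequality. The second follows from (18), since $\eta_j\ge1$ whenever $\ell_j>0$. Finally, $\langle x,y\rangle=\langle m,(f)_-\rangle+\langle m,(f)_+\rangle$, where
$$\langle m,(f)_-\rangle\le\tfrac12\|(f)_-\|^2\le\Theta,\qquad \alpha\langle m,(f)_+\rangle\le\tfrac12\sum_j\eta_j\ell_j\le\sqrt{2\Theta}.\qquad\square$$

**Proposition 5.2** *The function $\tilde\psi_\rho$ is continuously differentiable. Its gradient vanishes at complementary pairs, and $\langle\nabla_x\tilde\psi_\rho,\nabla_y\tilde\psi_\rho\rangle>0$ at all other pairs.*

*Proof* The map $f\mapsto(f)_+^2$ is continuously differentiable, and hence so is $\Theta$. Let $\vartheta\ge0$ be the divided difference of $s\mapsto\max\{s,0\}^2$ at $\lambda_1,\lambda_2$. The partial gradients of $\Theta$ are
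$$\begin{aligned}
\Theta_f&=(f)_-+\sum_j\ell_j(\eta_j^2+\|\hat z\|^2)c_j+\tfrac12\vartheta(\eta_1+\eta_2)\hat z,\\
\Theta_m&=\alpha\Big[\sum_j\eta_j\ell_j^2c_j+\tfrac12(\ell_1^2+\ell_2^2)\hat z\Big].
\end{aligned} \tag{19}$$
Put $\gamma=\Theta_f-\frac12\Theta_m$, which is continuous in $(x,y)$. Since $m=x+y-\frac12f$, the gradient of $\tilde\psi_\rho/\rho^2$ on $\Omega$ is $(\Theta_m+U^T\gamma,\ \Theta_m+V^T\gamma)$.

We claim that at every $(x,y)$ there is a vector $\pi$ with $\gamma=w\circ\pi$. This is clear if $w$ is interior. If $w=0$, then $x=y=\gamma=0$. Otherwise $w=\lambda c$ for a spectral vector $c$ and some $\lambda>0$. Lemma 2.1(a) gives $x\circ(e-c)=y\circ(e-c)=0$, so $x,y,f,m\in\mathbb Rc$. By (19), $\gamma\in\mathbb Rc$, and we take $\pi=\gamma/\lambda$.

By Lemma 2.1(b), every limit of gradients along $\Omega$ at $(x,y)$ therefore equals
$$(u,v)=\big(\Theta_m+(w-x)\circ\pi,\ \ \Theta_m+(w-y)\circ\pi\big).$$
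Since $\Omega$ has full measure, the Clarke gradient of $\tilde\psi_\rho$ is a singleton everywhere. Thus $\tilde\psi_\rho$ is continuously differentiable [7, Theorem 2.5.1 and Proposition 2.2.4]. Complementary pairs are minimizers, so the gradient vanishes there.

To prove the inequality, note first that Lemma 2.1(a) gives
$$2\langle(w-x)\circ\pi,(w-y)\circ\pi\rangle=\langle\pi,(L_w^2-L_x^2-L_y^2)\pi\rangle+\|f\circ\pi\|^2\ge\|f\circ\pi\|^2.$$
Also $(2w-x-y)\circ\pi=\gamma-f\circ\pi$. Expanding $\langle u,v\rangle$, we obtain
$$\langle u,v\rangle\ge\tfrac12\|f\circ\pi-\Theta_m\|^2+\langle\Theta_f,\Theta_m\rangle. \tag{20}$$
Now let $f\ne0$.

*Case 1:* $\lambda_2\le0$. Then $\Theta_m=0$ and $f=\gamma=L_w\pi$. Since $L_w\succeq0$ and $L_w\pi\ne0$, the first component $\langle\pi,L_w\pi\rangle$ of $f\circ\pi$ is positive. Hence $\langle u,v\rangle>0$ by (20).

*Case 2:* $\lambda_2>0$. By (19),
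$$\alpha^{-1}\langle\Theta_f,\Theta_m\rangle=\tfrac12\sum_j\eta_j\ell_j^3(\eta_j^2+\|\hat z\|^2)+\tfrac14\vartheta(\ell_1^2+\ell_2^2)(\eta_1+\eta_2)\|\hat z\|^2.$$
If $\lambda_1\ge0$, then $\eta_1,\eta_2\ge1$ and this expression is positive. If $\lambda_1<0$, then $\ell_1=0$ and $\vartheta=\lambda_2^2/(\lambda_2-\lambda_1)$. By (18),
$$\vartheta\eta_1\ge-\tfrac12\alpha\lambda_2^2\ge-\lambda_2\eta_2.$$
The last term is therefore at least $-\frac14\eta_2\lambda_2^3\|\hat z\|^2$, and the whole expression is at least $\frac12\eta_2^3\lambda_2^3>0$. Again (20) gives $\langle u,v\rangle>0$. □

We can now prove the nonsingularity theorem with no restriction on $\rho$ or on the types of the blocks.

**Theorem 5.1** *Let $\zeta^*$ be any solution of (1) that satisfies Condition 4.1, and let $\rho\in(0,1)$ be arbitrary. Then all elements of $\partial_B\tilde\Phi_\rho(\zeta^*)$ are nonsingular. Iteration (5) with $\tilde\Phi_\rho$ in place of $\Phi_\rho$ converges Q-superlinearly to $\zeta^*$ from all sufficiently close starting points. The rate is Q-quadratic if $F'$ and $G'$ are locally Lipschitz.*

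*Proof* Write $\tilde\phi_\rho=\rho H(f,m)$, where $H(f,m)=\nu f$ with $\nu=\sqrt{2\Theta}/\|f\|$, and $H(0,m)=0$. The map $(x,y)\mapsto(f,m)$ is strongly semismooth. At an image point with $f\ne0$ we have $\Theta>0$, so $H$ is continuously differentiable nearby.

An image point with $f=0$ has the form $(0,m^*)$ with $m^*\in\mathcal K^l$. For $m$ near $m^*$ we have $(e+\alpha m)^2-\frac12e\in\mathcal K^l$, and so $\nu\ge1/\sqrt2$. For $f\ne0$, the function $\nu$ is continuously differentiable and positively homogeneous of degree zero in $f$. Hence $\langle\nabla_f\nu,f\rangle=0$. The partial Jacobian $H_f=\nu I+f(\nabla_f\nu)^T$ is bounded, and
$$\det H_f=\nu^l,\qquad H_ff=H,\qquad H_m=O(\|f\|). \tag{21}$$

It follows that $H$ is Lipschitz near $(0,m^*)$. By homogeneity it is directionally differentiable at that point. For $f\ne0$, (21) gives
$$H-H_ff-H_m(m-m^*)=O(\|f\|\,\|m-m^*\|).$$
At points with $f=0$ the corresponding remainder is zero, because the $m$-part of every generalized Jacobian vanishes. Thus $H$ is strongly semismooth at $(0,m^*)$. Consequently, $\tilde\phi_\rho$ is semismooth everywhere and strongly semismooth at complementary pairs. It is also differentiable on $\Omega$.

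By (21), every limit Jacobian of $\tilde\phi_\rho$ at a complementary pair has the form $E[U\ V]$, where $E$ is invertible and $[U\ V]$ is a limit Jacobian of $\phi_{\rm FB}$. Suppose $Wd=0$ with $W\in\partial_B\tilde\Phi_\rho(\zeta^*)$. Lemmas 2.2 and 2.1(c) show that (8) holds in every block, so $d=0$ by Condition 4.1. Convergence follows as in Theorem 4.1. □

For global convergence we use the following assumptions.

**Condition 5.1** (a) *For every $\zeta$, the equation $\nabla F(\zeta)u+\nabla G(\zeta)v=0$ implies $\langle u,v\rangle\le0$.*

(b) *If $\|\zeta^j\|\to\infty$ while $(F(\zeta^j))_-$ and $(G(\zeta^j))_-$ remain bounded, then*
$$\limsup_{j\to\infty}\,\max_i\,\langle F_i(\zeta^j),G_i(\zeta^j)\rangle=+\infty.$$

Part (a) is the column monotonicity assumption of [6], and it holds for (2) when $F$ is monotone. Part (b) is somewhat stronger than [17, Condition 5.1], where $F_i$ and $G_i$ are replaced by their projections. The proof of [17, Proposition 5.2] nevertheless establishes (b) under each of the three sufficient conditions given there. In particular, Condition 5.1 holds for every strictly feasible monotone problem (2).

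We use a standard combination of Newton and gradient steps; compare [4, 8].

**Algorithm 5.1** Fix $\sigma\in(0,1)$ and $\zeta^0\in\mathbb R^n$. For $j=0,1,\ldots$:

1. Stop if $\nabla\tilde\Psi_\rho(\zeta^j)=0$.
2. Choose $W_j\in\partial_B\tilde\Phi_\rho(\zeta^j)$. If $W_j$ is nonsingular and $\zeta^+=\zeta^j-W_j^{-1}\tilde\Phi_\rho(\zeta^j)$ satisfies $\tilde\Psi_\rho(\zeta^+)\le\sigma\tilde\Psi_\rho(\zeta^j)$, set $\zeta^{j+1}=\zeta^+$.
3. Otherwise, obtain $\zeta^{j+1}$ by Armijo backtracking from the unit step along $-\nabla\tilde\Psi_\rho(\zeta^j)$.

**Theorem 5.2** *Let $\rho\in(0,1)$, and assume Condition 5.1. Then $\tilde\Psi_\rho$ has bounded level sets, and its stationary points solve (1). From any starting point, Algorithm 5.1 either stops at a solution or generates a bounded sequence whose accumulation points are solutions. If one accumulation point satisfies Condition 4.1, the whole sequence converges to it at the rates of Theorem 5.1, and eventually only Newton steps are taken.*

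*Proof* By Proposition 5.1(b), the vectors $(F)_-$ and $(G)_-$ are bounded on any level set, and each $\langle F_i,G_i\rangle$ is bounded above there. Condition 5.1(b) then shows that the level set is bounded.

We have $\nabla\tilde\Psi_\rho=\nabla F\,u+\nabla G\,v$, where $(u_i,v_i)=\nabla\tilde\psi_\rho(F_i,G_i)$. At a nonsolution, Proposition 5.2 gives $\langle u,v\rangle>0$. Hence $\nabla\tilde\Psi_\rho\ne0$ there, by Condition 5.1(a).

The values $\tilde\Psi_\rho(\zeta^j)$ decrease, so the iterates are bounded. If infinitely many Newton steps are accepted, then $\tilde\Psi_\rho(\zeta^j)\to0$. Otherwise the algorithm is eventually steepest descent with the Armijo rule, whose accumulation points are stationary. In both cases every accumulation point solves (1).

Let an accumulation point $\zeta^*$ satisfy Condition 4.1. By Theorem 5.1, the elements of $\partial_B\tilde\Phi_\rho(\zeta)$ have uniformly bounded inverses for $\zeta$ near $\zeta^*$. Semismoothness gives
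$$\|\zeta-\zeta^*\|=O(\|\tilde\Phi_\rho(\zeta)\|),\qquad \|\zeta^+-\zeta^*\|=o(\|\zeta-\zeta^*\|).$$
Thus $\|\tilde\Phi_\rho(\zeta^+)\|=o(\|\tilde\Phi_\rho(\zeta)\|)$. Once an iterate is close enough to $\zeta^*$, all later Newton steps are accepted, and Theorem 5.1 applies. □

## 6 Conclusions

Nondegeneracy is not needed for fast local convergence of the penalized FB Newton method. Under Condition 4.1, the only obstruction comes from blocks of dimension at least three that pair a nonzero boundary vector with zero, and it disappears for $\rho>\rho^*$. For an individual problem this bound is sufficient, and we do not claim that it is necessary. Over the class in Theorem 4.2 the threshold is exact, although the case of equality is not decided here.

The modified function (17) needs no restriction on $\rho$, and under Condition 5.1 it also gives a globalization of the kind sought in [17]. We have not compared the two functions numerically. The proofs of Lemma 3.2 and Proposition 5.2 use the fact that an SOC has rank two, so the extension to other symmetric cones remains to be studied.
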